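# Reweighting summary graphs: one error bound for all walk lengths

Claude

*Autonomous unpublished manuscript*

## Abstract

Node embeddings of a large graph can be learned on a summary graph whose nodes are groups of original nodes. The weight of a superedge is usually the sum of the edge weights it replaces. This choice minimizes the error $\varepsilon$ of the normalized adjacency matrix, but the error can accumulate along the random walks used by DeepWalk and related methods. We ask whether other weights can prevent this.

We show that they can. For every undirected graph and every partition, there are nonnegative superedge weights that reproduce all powers of the normalized adjacency matrix with Frobenius error $O(\varepsilon)$. The constant is absolute, no spectral gap is assumed, and no weights can beat $\varepsilon$. The construction changes supernode degrees and adds superedges, and we prove that both changes are necessary. As a consequence, a single summary approximates the DeepWalk matrix for every window size.

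## 1 Introduction

Graph summarization is a common way to scale up embedding methods. Nodes are merged into supernodes, embeddings are learned on the smaller graph, and the results are mapped back. Zhou et al. [1] analyzed this pipeline through a kernel matrix shared by DeepWalk, LINE and GCN. If the summary approximates the normalized adjacency matrix with error $\varepsilon$, they bound the error of the $\tau$-th power by $\tau\varepsilon$. They conclude that partitions should be chosen to make $\varepsilon$ small.

A summary consists of a partition and a set of weights, and this analysis takes the weights as given. Summed weights are optimal for one step. However, the summary walk forgets its position inside a supernode after every step, so it can cross a bottleneck at the wrong rate. This suggests a question: **given the partition, is there a weighted graph on the supernodes whose error is $O(\varepsilon)$ at every walk length?** The weights must be nonnegative, so that walks can be sampled on the result.

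In this work, we prove that such a graph always exists. We observe the original walk only at moments when it has forgotten its position inside the current supernode, and turn the excursions between these moments into superedges. Table 1 lists the results. To our knowledge, this is the first bound in terms of the one-step error that is independent of the walk length, the spectral gap and the number of supernodes.

**Table 1:** Error of the $\tau$-th power of the normalized adjacency matrix for a fixed partition.

| Superedge weights | Error | Source |
|---|---|---|
| Summed weights | at most $\tau\varepsilon$ | [1] |
| Any weights | at least $\varepsilon$ at $\tau=1$ | Eq. (3) |
| Any weights keeping the supernode degrees | can be $\Omega(1)$ while $\varepsilon\to0$ | Theorem 2 |
| Any weights on the existing superedges | can be $\Omega(1)$ while $\varepsilon\to0$ | Theorem 2 |
| **Excursion weights** | **$O(\varepsilon)$ for all $\tau$** | Theorem 1 |

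Section 2 reviews earlier work and Section 3 fixes notation. Section 4 gives the construction, the lower bounds and the consequences for embeddings. Section 5 discusses what remains open.

## 2 Related Work

**Embedding learning by summarization.** Our setting is that of Zhou et al. [1, 2]. Joly and Keriven [3] design a propagation matrix for coarsened graphs, with an error bound that has one term per layer. Cai et al. [4] learn superedge weights with a neural network. Fahrbach et al. [5] use Schur complements to preserve a geometrically weighted walk matrix exactly, for one discount factor and on the retained nodes only.

**Reduction of Markov chains.** For summed weights, Hoffmann and Salamon [6] and Andrieux [7] bound the $\tau$-step error in spectral norm by $\tau\lambda^{\tau-1}$ times the one-step error, where $\lambda$ is the second singular value. The supremum of this factor diverges as the gap closes. Andrieux also remarks that other dynamics with the same stationary distribution might reduce the error. Theorem 2 limits what such dynamics can achieve.

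Fornace and Lindsey [8] compress a reversible chain to a chain on $k$ selected states, lifted through committor functions. Their nuclear-norm error at time $t$ is $O(k/t)$ times a Nyström error of the inverse Laplacian. We instead keep a prescribed partition and its restoration matrix, and compare with the one-step error. In perturbation theory, Burgarth et al. [9] construct effective generators that are accurate for all times, but these need not generate completely positive evolutions. Positivity is also the main difficulty here.

**Techniques.** Creating regeneration times by splitting a kernel is due to Nummelin [10] and Athreya and Ney [11]. Their splitting needs entrywise lower bounds, which a small Frobenius error does not supply. We use a signed splitting and recover positivity from invariant cones. Lemma 3 is a standard subspace estimate, and its second part is in the spirit of relative perturbation theory [12].

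## 3 Preliminary

Graphs are undirected, with nonnegative weights and possibly loops. Degrees are row sums of the adjacency matrix and are positive. We write $\le$ for the entrywise order, $\preceq$ for the semidefinite order, and $x_+=\max(x,0)$. Table 2 collects the notation.

**Table 2:** Notation.

| Symbol | Definition |
|---|---|
| $\mathcal G,\ A,\ D,\ d_i$ | Graph on $n$ nodes, its adjacency matrix, degree matrix and degrees |
| $\mathcal S_1,\dots,\mathcal S_{n_s}$ | Supernodes, which partition the nodes |
| $A_s,\ D_s,\ d^{(s)}_p$ | Summed weights, their degree matrix and degrees |
| $W,\ D_W$ | New weights on the supernodes and their degree matrix |
| $\mathcal A,\ \mathcal A_s,\ \mathcal W$ | Normalized adjacency matrices of $A$, $A_s$, $W$ |
| $P,\ R$ | Membership and restoration matrices |

### 3.1 Graph Embedding

Let $\mathcal A=D^{-1/2}AD^{-1/2}$, so that $\|\mathcal A\|_2=1$ and $\mathcal A\sqrt d=\sqrt d$. For $0\le c\le1$, the kernel matrix of [1] is

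$$\mathcal K_\tau(\mathcal G)=D^{1/2-c}\mathcal A^\tau D^{1/2-c}.$$

GCN [13] uses $c=\frac12$. DeepWalk and LINE use $c=1$. In the formulation of Qiu et al. [14], DeepWalk with window $T$ and $b$ negative samples factorizes

$$M=\log^+\Big(\frac{\mathrm{vol}(\mathcal G)}{bT}\sum_{\tau=1}^T D^{-1/2}\mathcal A^\tau D^{-1/2}\Big),\tag{1}$$

where $\mathrm{vol}(\mathcal G)=\sum_i d_i$ and $\log^+x=\log\max(1,x)$ acts entrywise. LINE is the case $T=1$.

All other functions of symmetric matrices act on eigenvalues. If $N,N'$ have orthonormal eigenpairs $(\lambda_i,u_i)$ and $(\lambda'_j,u'_j)$, then

$$\|f(N)-f(N')\|_F^2=\sum_{i,j}\big(f(\lambda_i)-f(\lambda_j')\big)^2(u_i^\top u_j')^2.\tag{2}$$

### 3.2 Graph Summarization

Let $P(p,i)=1$ if $i\in\mathcal S_p$ and $P(p,i)=0$ otherwise. The usual summary has $A_s=PAP^\top$. Its restoration matrix for $c=\frac12$ is $R=D^{1/2}P^\top D_s^{-1/2}$. Then $R^\top R=I$ and $\mathcal A_s=R^\top\mathcal AR$.

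The configuration-based reconstruction in [1] has normalized adjacency matrix $R\mathcal A_sR^\top$. The **one-step error** of the partition is

$$\varepsilon=\|\mathcal A-R\mathcal A_sR^\top\|_F.$$

## 4 Theoretical analysis

We first construct weights whose error does not accumulate. We then show that simpler reweightings cannot do this, and apply the construction to embeddings.

### 4.1 Approximating kernel matrices

**Definition 1 (Reweighted summary).** A reweighted summary is a symmetric nonnegative $n_s\times n_s$ matrix $W$ with positive row sums. With $\mathcal W=D_W^{-1/2}WD_W^{-1/2}$, its error at length $\tau$ is

$$\mathrm{err}_\tau(W)=\|\mathcal A^\tau-R\,\mathcal W^\tau R^\top\|_F.$$

Since $R\mathcal A_sR^\top$ is the orthogonal projection of $\mathcal A$ onto the matrices of the form $RNR^\top$, every $W$ satisfies

$$\mathrm{err}_1(W)\ge\varepsilon.\tag{3}$$

**Theorem 1.** *For every graph and every partition, there is a reweighted summary $W$ such that*

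$$\mathrm{err}_\tau(W)\le C\varepsilon\qquad\text{for all }\tau\ge1.$$

*Here $C$ is an absolute constant, and one may take $C=2700$.*

*Proof.* We need four lemmas. The first two produce nonnegative weights, and the last two control their error.

Let $r_p$ be column $p$ of $R$ restricted to $\mathcal S_p$. It is a positive unit vector. For $x\in\mathbb R^n$, let $x_p$ be its restriction to $\mathcal S_p$, and put

$$\mathcal L=\{x:\ r_p^\top x_p\ge\|x_p\|/\sqrt2\ \text{ for all }p\}.$$

This product of Lorentz cones contains the columns of $R$. It is self-dual: $x\in\mathcal L$ if and only if $y^\top x\ge0$ for all $y\in\mathcal L$. Set $\delta=\sqrt{37}\,\varepsilon$.

**Lemma 1.** *There are symmetric matrices $H$ and $Z=RZ_sR^\top$ such that:*

1. *$0\le H\le\mathcal A$ and $0\le Z_s\le\mathcal A_s$. In particular, $\|H\|_2,\|Z\|_2\le1$.*
2. *$\|\mathcal A-H\|_F\le\delta$ and $\|\mathcal A-Z\|_F\le\delta$.*
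3. *$Z$ and $H-Z$ map $\mathcal L$ into $\mathcal L$.*
4. *$H$ maps $\mathcal L\cup\mathbb R^n_+$ into $\mathcal L\cap\mathbb R^n_+$.*

*Proof.* Write the $(p,q)$ block of $\mathcal A$ as

$$\mathcal A_{pq}=\beta r_pr_q^\top+\Delta,\qquad \beta=\mathcal A_s(p,q),\qquad \xi=\|\Delta\|_F.$$

The two summands are orthogonal, and the numbers $\xi^2$ sum to $\varepsilon^2$ over all ordered pairs $(p,q)$. Define $Z_s(p,q)=(\beta-6\xi)_+$. Then $\|\mathcal A_{pq}-Z_{pq}\|_F^2\le37\xi^2$.

If $\beta\le6\xi$, set $H_{pq}=0$, which equals $Z_{pq}$. Otherwise, call row $i$ *bad* if $\|\Delta(i,\cdot)\|>\beta r_p(i)/2$, and call column $j$ *bad* if $\|\Delta(\cdot,j)\|>\beta r_q(j)/2$. Obtain $H_{pq}$ from $\mathcal A_{pq}$ by zeroing the bad rows and columns. The construction is symmetric and gives (1).

Consider a block with $\beta>6\xi$. We have $\sum_{i\text{ bad}}\beta^2r_p(i)^2\le4\xi^2$, and the same holds for columns. Hence

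$$\|H_{pq}-\beta r_pr_q^\top\|_F^2\le\xi^2+4\xi^2+4\xi^2=9\xi^2.$$

It follows that $\|\mathcal A_{pq}-H_{pq}\|_F\le4\xi$, which completes (2). For $x,y\in\mathcal L$, it also follows that

$$y_p^\top(H-Z)_{pq}x_q\ge6\xi\,(r_p^\top y_p)(r_q^\top x_q)-3\xi\|y_p\|\|x_q\|\ge0.$$

The other blocks of $H-Z$ vanish, and clearly $y^\top Zx\ge0$. Self-duality gives (3).

Finally, let $x$ be column $j$ of $H_{pq}$, where $j$ is not bad, and put $a=\beta r_q(j)>0$. Then

$$\|x-ar_p\|^2\le a^2\big(\tfrac14+4\xi^2/\beta^2\big)\le a^2/2.$$

Thus $2a\,r_p^\top x\ge\|x\|^2+a^2/2\ge\sqrt2\,a\|x\|$. So every column of $H$ lies in $\mathcal L$, and by symmetry so does every row. This gives $H\mathbb R^n_+\subseteq\mathcal L$ and $H\mathcal L\subseteq\mathbb R_+^n$. The other two inclusions in (4) follow from (1) and (3). ∎

For real $z$ with $|z|<1$, define

$$U(z)=I+zZ+z^2Z^2+z^3ZHZ+z^4ZH(I-z\mathcal A)^{-1}HZ.\tag{4}$$

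Replacing $H$ and $Z$ by $\mathcal A$ turns this into $(I-z\mathcal A)^{-1}$. With $\Omega=2(I-z\mathcal A)^{-1}-I\succ0$, expanding the squares verifies

$$2U(z)-I=(I+zZ)^2+z^2Z(I+zH)^2Z+z^4ZH\,\Omega\,HZ\succeq0.\tag{5}$$

Call a supernode *inactive* if its row of $Z_s$ is zero, and *active* otherwise. The next lemma identifies $U$ as the generating function of a renewal process on the supernodes, where $F_m$ holds the weights of excursions of length $m$.

**Lemma 2.** *There are symmetric nonnegative $n_s\times n_s$ matrices $F_1=Z_s,F_2,F_3,\dots$, with zero rows at inactive supernodes, such that $F(z)=\sum_{m\ge1}z^mF_m$ satisfies*

$$U(z)^{-1}=I-RF(z)R^\top\qquad(|z|<1).\tag{6}$$

*The series converges absolutely on $[-1,1]$, and $\|F(z)\|_2\le1$ there.*

*Proof.* Put $X=\mathcal A-H$ and $Y=H-Z$, so that $\mathcal A=X+Y+Z$. Consider nonempty words $w=w_1\cdots w_m$ in the three letters $X,Y,Z$, each evaluated as a matrix product. By convention, $w_i=Z$ for $i\le0$ and $i>m$. Call $t\in\{0,\dots,m\}$ a *cut* if

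$$w_t=w_{t+1}=Z,\qquad w_{t-1}\ne X,\qquad w_{t+2}\ne X.$$

A word is *closed* if $0$ and $m$ are cuts, and *primitive* if it is closed and has no other cut. The closed words of lengths $1,2,3$ sum to $Z$, $Z^2$, $ZHZ$. Those of length $m\ge4$ sum to $ZH\mathcal A^{m-4}HZ$. These are the coefficients $U_m$ of $U(z)$.

*Factorization.* Let $w=uv$ with $u,v$ nonempty. The junction is a cut of $w$ exactly when the end of $u$ is a cut of $u$ and the start of $v$ is a cut of $v$. In that case every other position has the same status in $w$ as in its factor. Indeed, its test reads at most one letter across the junction, and that letter is $Z$, as in the convention. Hence closed words are exactly the concatenations of primitive words, and the factorization is unique.

Primitive words begin and end with $Z$. So those of length $m$ sum to a matrix $RF_mR^\top$, where $F_m$ has zero rows at inactive supernodes. Reversal preserves primitivity, so $F_m$ is symmetric. Unique factorization gives (6) as an identity of formal power series.

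*Positivity.* Call a letter a *border* if it is not $X$ but is adjacent to an $X$. A border cannot be one of the two middle letters of a cut. Switching a border between $Y$ and $Z$ therefore changes no cut. Summing over these switches replaces each border by $Y+Z=H$. Thus $RF_mR^\top$ is a sum of products of $X,Y,Z,H$ that begin and end with $Z$, and in which every maximal run of $X$'s has an $H$ on both sides.

Apply such a product to a column of $R$, one factor at a time. By Lemma 1, the vector stays in $\mathcal L$ until a run of $X$'s is reached. The $H$ applied just before the run makes it nonnegative, and $X\ge0$ keeps it nonnegative. The $H$ applied just after the run returns it to $\mathcal L$. The final vector lies in $\mathcal L$, so its inner product with each column of $R$ is nonnegative. Hence $F_m\ge0$.

*Convergence.* Factorization and positivity give $F_m\le R^\top U_mR$, and $\|U_m\|_2\le1$. So $F(z)$ converges and (6) holds for $|z|<1$. By (5), $0\prec U(z)^{-1}\preceq2I$, and so $\|F(z)\|_2\le1$. Monotone convergence as $z\uparrow1$ shows that $\sum_mF_m$ is finite. The norm bound extends to $z=\pm1$ by continuity. ∎

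**Lemma 3.** *For real matrices $\Gamma,\Gamma'$ of the same shape,*

$$\|(I+\Gamma^\top\Gamma)^{-1}-(I+\Gamma'^\top\Gamma')^{-1}\|_F\le\sqrt2\,\|(I+\Gamma\Gamma^\top)^{-1/2}(\Gamma'-\Gamma)\|_F.\tag{7}$$

*For $N\succeq0$ and symmetric invertible $S$,*

$$\|(I+N)^{-1}-(I+S^{-1}NS^{-1})^{-1}\|_F\le\sqrt2\,\|S-I\|_F.\tag{8}$$

*Proof.* Let $\Pi,\Pi'$ be the orthogonal projections onto the subspaces $\{(x,\Gamma x)\}$ and $\{(x,\Gamma'x)\}$. Their upper left blocks are the two inverses in (7). They have equal rank, so $\|\Pi-\Pi'\|_F=\sqrt2\|(I-\Pi)\Pi'\|_F$. The columns of

$$\binom{-\Gamma^\top}{I}(I+\Gamma\Gamma^\top)^{-1/2}\qquad\text{and}\qquad\binom{I}{\Gamma'}(I+\Gamma'^\top\Gamma')^{-1/2}$$

are orthonormal bases of the ranges of $I-\Pi$ and $\Pi'$. Therefore

$$\|(I-\Pi)\Pi'\|_F=\|(I+\Gamma\Gamma^\top)^{-1/2}(\Gamma'-\Gamma)(I+\Gamma'^\top\Gamma')^{-1/2}\|_F,$$

which gives (7).

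For (8), by continuity we may assume $N\succ0$. Apply (7) with $\Gamma=N^{-1/2}$ and $\Gamma'=\Gamma S$. Then use $(I+N^{-1})^{-1}=I-(I+N)^{-1}$ and $\|(I+\Gamma\Gamma^\top)^{-1/2}\Gamma\|_2\le1$. ∎

For $s>0$ and $x\le1$, let

$$\phi_s(x)=1-\frac1{1+s(1-x)}.$$

This function measures relaxation on the time scale $s$. For $N\prec I$ we have $\phi_s(N)=s\big(sI+(I-N)^{-1}\big)^{-1}$. Set $\kappa=10\sqrt2\,\delta$.

**Lemma 4.** *For all $z\in[-1,1]$ and $s>0$,*

$$\|RF(z)R^\top-z\mathcal A\|_F\le2\kappa,\qquad\|\phi_s(RF(z)R^\top)-\phi_s(z\mathcal A)\|_F\le\kappa.$$

*Proof.* By continuity, assume $|z|<1$. Let $s\ge0$ and $\sigma=2s+1$. Define

$$\Gamma'=\frac1{\sqrt\sigma}\begin{pmatrix}I+zZ\\ z(I+zH)Z\\ z^2\Omega^{1/2}HZ\end{pmatrix},\qquad
\Gamma=\frac1{\sqrt\sigma}\begin{pmatrix}I+z\mathcal A\\ z(I+z\mathcal A)\mathcal A\\ z^2\Omega^{1/2}\mathcal A^2\end{pmatrix}.$$

By (5),

$$I+\Gamma'^\top\Gamma'=\tfrac2\sigma\big(sI+U(z)\big),\qquad I+\Gamma^\top\Gamma=I+\Omega/\sigma=\tfrac2\sigma\big(sI+(I-z\mathcal A)^{-1}\big).$$

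We bound $\|(I+\Gamma\Gamma^\top)^{-1/2}(\Gamma'-\Gamma)\|_F$ by splitting $\Gamma'-\Gamma$ into its three blocks. Lemma 1 gives $\|HZ-\mathcal A^2\|_F\le2\delta$. So the first two blocks contribute at most $\delta$ and $3\delta$.

The third block contains $\Omega^{1/2}$, which may be arbitrarily large. Let $Q$ be the $(3,3)$ block of

$$(I+\Gamma\Gamma^\top)^{-1}=I-\Gamma(I+\Gamma^\top\Gamma)^{-1}\Gamma^\top.$$

It is a function of $z\mathcal A$. At an eigenvalue $a$ of $z\mathcal A$, put $\omega=(1+a)/(1-a)$. The corresponding eigenvalue of $\Omega^{1/2}Q\,\Omega^{1/2}/\sigma$ is

$$\frac\omega\sigma\Big(1-\frac{\omega a^4}{\sigma+\omega}\Big)=\frac{\omega}{\sigma+\omega}\cdot\frac{\sigma+(1+a)^2(1+a^2)}{\sigma}\le9.$$

So the third block contributes at most $3\cdot2\delta$. Now (7) gives

$$\frac\sigma2\,\Big\|\big(sI+U(z)\big)^{-1}-\big(sI+(I-z\mathcal A)^{-1}\big)^{-1}\Big\|_F\le\kappa.$$

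By (6), the case $s=0$ is the first claim. The second follows from $s\le\sigma/2$. ∎

We now complete the proof of Theorem 1 in three steps.

**Step 1: the weights.** Treating every excursion as one edge would lose the parity of walks, which matters for eigenvalues near $-1$. We therefore absorb the even excursions into the odd ones. Write $F(\pm1)=F_{\rm ev}\pm F_{\rm od}$, where $F_{\rm ev}$ and $F_{\rm od}$ sum $F_m$ over even and odd $m$. Averaging the first bound of Lemma 4 over $z=\pm1$ gives $\|F_{\rm ev}\|_F\le2\kappa$.

We claim that $\|F_{\rm ev}\|_2<1$. The norm is at most $1$ because $0\le F_{\rm ev}\le F(1)$. If it equals $1$, the Perron–Frobenius theorem gives a unit vector $x\ge0$ with $F_{\rm ev}x=x$. Then $x^\top F(1)x\ge1$, which forces $F(1)x=x$. Hence $F_{\rm od}x=0$ and $Z_sx=0$. So $x$ is supported on inactive supernodes and $F_{\rm ev}x=0$, a contradiction.

Define

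$$S=(I-F_{\rm ev})^{1/2},\qquad B=S^{-1}F_{\rm od}S^{-1}.\tag{9}$$

The binomial series $S^{-1}=\sum_{j\ge0}\binom{2j}j4^{-j}F_{\rm ev}^j$ shows that $S^{-1}\ge I$. So $B$ is symmetric and nonnegative, with zero rows at inactive supernodes. Moreover,

$$I\mp B=S^{-1}\big(I-F(\pm1)\big)S^{-1}\succeq0,\tag{10}$$

and thus $\|B\|_2\le1$.

**Step 2: the error.** Since $|\sqrt{1-x}-1|\le|x|$, we have $\|S-I\|_F\le2\kappa$. By (10) and (8) with $N=s(I-F(\pm1))$,

$$\|\phi_s(\pm B)-\phi_s(F(\pm1))\|_F\le2\sqrt2\,\kappa.$$

This distance is unchanged when both arguments are lifted by $N\mapsto RNR^\top$. With Lemma 4, we obtain

$$\|\phi_s(\pm RBR^\top)-\phi_s(\pm\mathcal A)\|_F\le(1+2\sqrt2)\kappa\qquad\text{for all }s>0.\tag{11}$$

For $x=1-t\in(0,1)$, the ratio of the derivative of $x^\tau$ to $|\phi_\tau'(x)|$ is

$$x^{\tau-1}(1+\tau t)^2\le e^{-(\tau-1)t}\big(2+(\tau-1)t\big)^2\le4.$$

As $\phi_\tau$ is monotone, $|x_+^\tau-y_+^\tau|\le4|\phi_\tau(x)-\phi_\tau(y)|$ on $[-1,1]$. Write $x^\tau=x_+^\tau+(-1)^\tau(-x)_+^\tau$, and apply (2) and (11) with $s=\tau$ to each term. This gives

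$$\|\mathcal A^\tau-RB^\tau R^\top\|_F\le8(1+2\sqrt2)\kappa\le2640\,\varepsilon.\tag{12}$$

**Step 3: the degrees.** A symmetric nonnegative matrix $\mathcal W$ that fixes a positive vector $v$ is the normalized adjacency matrix of $W=\mathrm{diag}(v)\,\mathcal W\,\mathrm{diag}(v)$. So we look for a fixed vector of $B$.

Let $J$ be the orthogonal projection onto $\ker(I-\mathcal A)$. Multiply $(I-RF(z)R^\top)U(z)=I$ by $1-z$ and let $z\uparrow1$. This gives

$$(I-RF(1)R^\top)(ZHJ)(ZHJ)^\top=0.$$

Hence $RF(1)R^\top$ fixes every vector in the range of $ZHJ$. That range contains $ZH\sqrt d=Rh$, where $h=Z_sR^\top HR\sqrt{d^{(s)}}$. So $F(1)h=h$, and $v=Sh$ satisfies $Bv=v$ by (10). Lemma 1(3) gives $R^\top HR\ge Z_s$, so

$$v=S^{-1}F_{\rm od}h\ge Z_sh\ge Z_s^3\sqrt{d^{(s)}}.$$

Thus $v$ is positive on active supernodes. It vanishes on inactive ones because $v=Bv$.

If all supernodes are active, take $\mathcal W=B$. If none is, then $\|\mathcal A\|_F\le\delta$ by Lemma 1(2), and $W=A_s$ has error at most $2\delta$ at every length.

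In the remaining case $\varepsilon>0$, since otherwise $Z_s=\mathcal A_s$ has no zero row. Pick an active supernode $p$. Choose a unit vector $g$ within distance $\varepsilon$ of the $p$-th coordinate vector, positive at $p$ and at all inactive supernodes, and zero elsewhere. Let $V$ be the identity matrix with column $p$ replaced by $g$.

The matrix $V$ is an isometry on the span of the active coordinates. So $\mathcal W=VBV^\top$ is nonnegative, fixes the positive vector $Vv$, and satisfies $\mathcal W^\tau=VB^\tau V^\top$. Hence $\|\mathcal W^\tau-B^\tau\|_F\le2\|V-I\|_F\le2\varepsilon$. Together with (12), this proves the theorem. ∎

The series in Lemma 2 need not be summed to compute $W$. For $z=\pm1$, let $U^\circ$ be (4) with a pseudoinverse in place of the inverse. Let the columns of $\Phi$ be a basis of the orthogonal complement of $ZH\ker(I-z\mathcal A)$. The divergent part of (4) is positive semidefinite and has this complement as its kernel. Block inversion therefore gives

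$$I-RF(z)R^\top=\Phi(\Phi^\top U^\circ\Phi)^{-1}\Phi^\top.$$

So $W$ is obtained from a constant number of matrix products and decompositions of order at most $n$.

The theorem extends to every kernel in the family.

**Corollary 1.** *Let $W$ be as in Theorem 1 and let $R_c=D^{1/2-c}RD_W^{c-1/2}$. For all $0\le c\le1$ and $\tau\ge1$,*

$$\|\mathcal K_\tau(\mathcal G)-R_c\,\mathcal K_\tau(W)R_c^\top\|_F\le C\varepsilon\max_id_i^{1-2c}.$$

*Proof.* The difference equals $D^{1/2-c}(\mathcal A^\tau-R\mathcal W^\tau R^\top)D^{1/2-c}$. ∎

By (3) and Theorem 1, the objective $\varepsilon$ proposed in [1] determines the best achievable $\sup_\tau\mathrm{err}_\tau$ up to a constant. Reducing summarization to clustering, as Riondato et al. [15] do, then gives a way to choose the partition.

**Corollary 2.** *Give the point $\mathcal A(i,\cdot)/\sqrt{d_i}$ weight $d_i$, and take an $\alpha$-approximate weighted $k$-means partition of these points. Its summary from Theorem 1 minimizes $\sup_\tau\mathrm{err}_\tau$ within a factor $C\sqrt{2\alpha}$, over all partitions into at most $k$ supernodes and all weights.*

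*Proof.* The $k$-means cost of a partition is $\|(I-RR^\top)\mathcal A\|_F^2$. Its $\varepsilon^2$ equals this cost plus $\|RR^\top\mathcal A(I-RR^\top)\|_F^2$, so it lies between the cost and twice the cost. Apply Theorem 1 to the chosen partition and (3) to any competitor. ∎

### 4.2 Error analysis of restricted reweightings

Our construction changes the supernode degrees and may join supernodes that were not adjacent. Because the degrees change, the matrix $R_1$ in Corollary 1 also rescales the DeepWalk kernel, whereas [1] restores it by plain copying with $P^\top$. One example shows that all three changes are needed.

For even $m$, put $\gamma=1/(2m)$. The graph $\mathcal G_m$ has two hubs, and all four entries of $A$ on the hubs equal $\frac14$. Each hub is joined to its own $m$ leaves by edges of weight $\gamma$. Each leaf has a loop of weight $1-\gamma$. All degrees equal $1$. We merge the hubs into supernode $0$ and keep the leaves as singletons.

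**Theorem 2.** *This partition has $\varepsilon=(2m)^{-1/2}$. There is an absolute constant $\eta>0$ such that, for all large even $m$, every reweighted summary $W$ satisfies the following.*

1. *For $c=1$, we have $\max_{1\le\tau\le2m}\|\mathcal K_\tau(\mathcal G_m)-P^\top\mathcal K_\tau(W)P\|_F\ge\eta$. In particular, if $D_W=D_s$, then $\max_{1\le\tau\le2m}\mathrm{err}_\tau(W)\ge\eta$.*
2. *If $W$ has no edge between distinct leaves, then $\sup_\tau\mathrm{err}_\tau(W)\ge\eta$.*

*Proof.* Call the two sets of $m$ leaves the *sides*. Let $f_\pm$ equal $(2m)^{-1/2}$ on the first side, $\pm(2m)^{-1/2}$ on the second, and zero elsewhere. Let $u_\pm=(1,\pm1)/\sqrt2$ on the hubs. On the spans of $(f_+,u_+)$ and $(f_-,u_-)$, the matrix $\mathcal A$ acts as

$$\begin{pmatrix}1-\gamma&\sqrt{\gamma/2}\\ \sqrt{\gamma/2}&1/2\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}1-\gamma&\sqrt{\gamma/2}\\ \sqrt{\gamma/2}&0\end{pmatrix}.$$

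On their orthogonal complement it acts as $1-\gamma$. Since $I-RR^\top=u_-u_-^\top$, we get $\varepsilon^2=\gamma$. The top eigenvalues of the two blocks are $1$ and $1-\gamma/2+O(\gamma^2)$, with eigenvectors $f_\pm+O(\sqrt\gamma)$.

*Part 1.* Suppose the maximum tends to zero along a sequence of summaries with $m\to\infty$. Below, $o(1)$ is in spectral norm for matrices, and is uniform over leaves and over $\tau\le2m$.

Put $\Theta=(D_WD_s^{-1})^{1/2}$ and $N_\tau=\Theta^{-1}\mathcal W^\tau\Theta^{-1}$. Then $P^\top\mathcal K_\tau(W)P=RN_\tau R^\top$, so $N_\tau=R^\top\mathcal A^\tau R+o(1)$. With $\Lambda=\mathrm{diag}(\frac12,1,\dots,1)$, this gives $N_1=\Lambda+o(1)$ and $N_2=\Lambda^2+o(1)$. The identity $N_2=N_1\Theta^2N_1$ now forces $\Theta=I+o(1)$. Hence

$$\mathcal W^\tau=R^\top\mathcal A^\tau R+o(1).\tag{13}$$

The degrees of $W$ are $\mu_0=2+o(1)$ and $\mu_q=1+o(1)$ for leaves $q$. The weights $w_q=W(0,q)$ satisfy $\sum_qw_q=\mu_0(1-\mathcal W(0,0))=1+o(1)$.

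Choose an odd $\tau$ with $\tau\gamma\to1/10$. On $[-1,1]$ we have $1-x^\tau\ge\phi_\tau(x)$. For a vector $f$ supported on the leaves and $y=D_W^{1/2}f$, it follows that

$$\begin{aligned}
y^\top(I-\mathcal W^\tau)y&\ge y^\top\phi_\tau(\mathcal W)y\\
&=\min_g\Big\{\sum_p\mu_p(g_p-f_p)^2+\tau\sum_{p<q}W(p,q)(g_p-g_q)^2\Big\}\\
&\ge\min_{t\in\mathbb R}\Big\{\mu_0t^2+\sum_{q\text{ leaf}}k_q(f_q-t)^2\Big\},
\end{aligned}\tag{14}$$

where $k_q=\tau w_q\mu_q/(\tau w_q+\mu_q)$. The last step drops the edges between leaves, sets $g_0=t$, and minimizes over each leaf value.

First take $f$ to be the indicator of a leaf $q$. All but $1/m$ of its squared norm lies in the eigenspace of $1-\gamma$. By (13), the left side of (14) tends to $1-e^{-1/10}<1/10$. The right side is at least $\mu_0k_q/(\mu_0+k_q)$. Thus $k_q\le\frac2{19}+o(1)$ for every leaf. Since $k_q=\tau w_q(1-k_q/\mu_q)$ and $\tau\sim m/5$,

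$$\sum_qk_q\ge\big(\tfrac{17}{95}-o(1)\big)m.$$

Each side contributes at most $(\frac{10}{95}+o(1))m$ to this sum, so each contributes at least $(\frac7{95}-o(1))m$.

Now take $f=f_-$. The right side of (14) is at least $\frac7{95}-o(1)$. The left side tends to $1-e^{-1/20}<\frac1{20}<\frac7{95}$, a contradiction. If $D_W=D_s$, then $\Theta=I$ and the kernel error equals $\mathrm{err}_\tau(W)$.

*Part 2.* The function $\psi(x)=\gamma/(1+\gamma-x)$ has nonnegative Taylor coefficients that sum to $1$. Split the leaves into two sets, each containing half of each side. Consider the blocks of $\psi(\mathcal A)$ and $\psi(\mathcal W)$ with rows in the first set and columns in the second. The constant term of $\psi$ does not affect these blocks, so their Frobenius distance is at most $\sup_\tau\mathrm{err}_\tau(W)$.

The leaf block of $\mathcal W$ is diagonal. By block inversion, the leaf block of $\psi(\mathcal W)$ is diagonal plus rank at most one. So the chosen block of $\psi(\mathcal W)$ has rank at most one. The leaf block of $\psi(\mathcal A)$ is

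$$\tfrac12I+\big(\tfrac12+o(1)\big)f_+f_+^\top+\big(\tfrac16+o(1)\big)f_-f_-^\top.$$

Its chosen block has singular values $\frac14+o(1)$ and $\frac1{12}+o(1)$. The distance is therefore at least $\frac1{12}-o(1)$. ∎

### 4.3 Approximating DeepWalk / LINE

Let $W$ be as in Theorem 1. We take walks on $W$, but normalize them by the original supernode degrees:

$$M_s=\log^+\Big(\frac{\mathrm{vol}(\mathcal G)}{bT}\sum_{\tau=1}^TD_s^{-1/2}\mathcal W^\tau D_s^{-1/2}\Big).$$

Let $\|N\|_\pi=\|D^{1/2}ND^{1/2}\|_F/\mathrm{vol}(\mathcal G)$. This is the root mean square entry of $N$ when both nodes are drawn in proportion to degree.

**Theorem 3.** *For every window size $T$,*

$$\|M-P^\top M_sP\|_\pi\le C\varepsilon/b.$$

*Let $E_s,E_s'\in\mathbb R^{n_s\times k}$ minimize $\|D_s^{1/2}(M_s-E_sE_s'^\top)D_s^{1/2}\|_F$. Then the restored embeddings $E=P^\top E_s$ and $E'=P^\top E_s'$ satisfy*

$$\|M-EE'^\top\|_\pi\le\min_{\mathrm{rank}\,N\le k}\|M-N\|_\pi+2C\varepsilon/b.$$

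*Proof.* Entrywise functions commute with $N\mapsto P^\top NP$, and $D^{1/2}P^\top D_s^{-1/2}=R$. Since $\log^+$ is $1$-Lipschitz, (1) gives

$$\|M-P^\top M_sP\|_\pi\le\frac1{bT}\sum_{\tau=1}^T\mathrm{err}_\tau(W)\le\frac{C\varepsilon}b.$$

Next, $D^{1/2}P^\top M_sPD^{1/2}=RD_s^{1/2}M_sD_s^{1/2}R^\top$, and $R$ is an isometry. By the Eckart–Young theorem, $EE'^\top$ is a best approximation of $P^\top M_sP$ of rank at most $k$ in $\|\cdot\|_\pi$. Two applications of the triangle inequality give the second claim. ∎

### 4.4 Approximating linear GCN

Include the self-loops of GCN in $A$. Without activations, a network of depth $K$ with input features $E^{(0)}$ outputs $E=\mathcal A^KE^{(0)}\Psi$, where $\Psi$ is the product of its weight matrices. On the reweighted summary, with features $R^\top E^{(0)}$, it outputs $E_s=\mathcal W^KR^\top E^{(0)}\Psi$.

**Corollary 3.** *At every depth $K\ge1$, we have $\|E-RE_s\|_F\le C\varepsilon\,\|E^{(0)}\Psi\|_2$.*

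*Proof.* The difference is $(\mathcal A^K-R\mathcal W^KR^\top)E^{(0)}\Psi$, so Theorem 1 applies. ∎

## 5 Conclusion

We have shown that the accumulation of error along walks on a summary graph can be removed by changing its weights. For every partition, the best achievable error over all walk lengths is within an absolute constant of the one-step error. Reaching it in general requires new superedges and new supernode degrees.

Several questions remain. Our constant is large and has not been optimized. The reweighted summary may be dense, and we compute it by dense linear algebra on the original graph, so a sparse and fast construction is needed before it can save time in practice. Finally, the proof uses the Frobenius norm to treat each superedge separately. We do not know whether Theorem 1 holds when both errors are measured in the spectral norm.
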